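# The maximal order of iterative schemes with m function values and k derivative values in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bi-parametric Jarratt-type scheme reaches order six from two values of an operator and two values of its first derivative. We determine, for all $m,k\ge1$, the highest order that any deterministic scheme can reach from $m$ values and $k$ derivative values. The setting is that of simple solutions of smooth equations in a real Banach space of dimension at least $2(m+k+1)$. The answer is a maximum over products of explicit $2\times2$ matrices, and we give it in closed form when $2k\ge3m$. It is attained by compositions of four kinds of substeps, for which we prove ball convergence. The matching upper bound assumes nothing about the form of the scheme. We also solve the problem for operators of class $C^{2S}$, where $S\ge2$ is an integer. In infinite dimension, a member of the bi-parametric family has the best efficiency index among all these schemes exactly when a derivative costs between $1.3266\ldots$ and $1.6978\ldots$ function values.

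**Keywords**

Maximal order, Banach space, Ball convergence, Jarratt-type scheme, Kung–Traub problem, Efficiency index.

**AMS Subject Classification**

65J15, 65H10, 65Y20, 65D32.

**Contents**

1. Introduction
2. Ball convergence
3. Maximal order
4. Numerical examples

## 1. Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $D\subseteq X$ is open and $G:D\to Y$ is Fréchet differentiable. We look for a solution $x_*$ of

$$G(x)=0 \tag{1.1}$$

that is simple, meaning that $G'(x_*)$ has a bounded inverse. Bahl, Cordero, Sharma and Torregrosa [3] proposed the scheme

$$\begin{aligned}
y_n&=x_n-\tfrac23G'(x_n)^{-1}G(x_n),\\
z_n&=x_n-\big[I+\tfrac34M_n\big(I+6(4I-3\alpha M_n)^{-1}M_n\big)\big]G'(x_n)^{-1}G(x_n),\\
x_{n+1}&=z_n-\big(\beta G'(x_n)+\gamma G'(y_n)\big)^{-1}\big(G'(x_n)+\delta G'(y_n)\big)G'(x_n)^{-1}G(z_n),
\end{aligned}\tag{1.2}$$

with $M_n=I-G'(x_n)^{-1}G'(y_n)$, $\beta=(2-3\gamma)/5$, $\delta=(2\gamma-3)/5$ and $\gamma\ne-1$. They obtained order six in Euclidean space. Argyros and George [1] studied its ball convergence in Banach spaces under hypotheses on $G'$ alone, leaving the order to be measured numerically.

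Behind this and many competing schemes lies one question. How high can the order be with $m$ values of $G$ and $k$ values of $G'$?

For scalar equations, Kung and Traub [10] conjectured the bound $2^{n-1}$ for $n$ evaluations, and Colbrook [6] recently proved it. For systems, Arroyo, Cordero and Torregrosa [2] conjectured the bound $2^{m+k-1}$. Castro Marín [5] proved it and improved it for paired evaluations of $G$ and $G'$.

A small example suggests that $2^{m+k-1}$ is too large. Let $G(u,v)=(u,v+u^2)$ and $x=(h,0)$. The Newton point is $y=(0,h^2)$. Adding $(u-h)(v+hu-h^2)$ to the second component of $G$ leaves $G(x)$, $G'(x)$ and $G(y)$ unchanged, but moves the solution by $h^3/(1-h)$. In one variable the same three evaluations give order four.

To state the answer, consider the following linear maps, which we call *letters*. Each has a *cost*, which counts values of $G$ and of $G'$.

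| Letter | Image of $(e,d)$ | Cost |
|---|---|---|
| $\mathsf C$ | $(e+d,\ d)$ | $(1,0)$ |
| $\mathsf K$ | $(2e+d,\ e)$ | $(1,1)$ |
| $\mathsf T$ | $(3e+d,\ e+d)$ | $(2,1)$ |
| $\mathsf R_s$, $s\ge2$ | $(2se,\ se)$ | $(1,s)$ |

All letters preserve the cone $0\le d\le e/2$. A *word* is a composition of letters, possibly empty, and its cost is the sum of their costs. Its *value* is the first coordinate of the image of $(1,0)$. Comparing pairs coordinatewise, define

$$P(m,k)=\max\{\text{value of }w:\ w\text{ is a word of cost at most }(m,k)\}. \tag{1.3}$$

Let $P_S(m,k)$ be the same maximum when $\mathsf R_s$ is allowed only for $s\le S$.

We prove that **if $\dim X\ge2(m+k+1)$, the maximal order of deterministic schemes is exactly $P(m,k)$**, both for analytic and for $C^\infty$ operators. For operators of class $C^{2S}$, with an integer $S\ge2$, it is $P_S(m,k)$. For instance, $P(2,2)=6$, so the order of (1.2) cannot be improved. Also $P(5,5)=84$, whereas $2^{m+k-1}=512$.

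Several ingredients are classical. The letter $\mathsf C$ represents a step with a frozen derivative [12], $\mathsf K$ the step of King and Werner [9, 13], and $\mathsf R_2$ that of Jarratt [8]. For scalar equations, order $2s$ from one value and $s$ derivative values is due to Brent [4]. Our upper bound uses operators that the data cannot distinguish, following Woźniakowski [14]. It hides the solution in unexplored directions, following Nemirovsky and Yudin [11]. The main work is to make this bound exact for every sequence of evaluations and every placement of the nodes.

Section 2 constructs the optimal schemes, Section 3 proves the upper bound, and Section 4 evaluates (1.3) and compares efficiencies.

## 2. Ball convergence

Each letter describes a substep. It acts on a point $x$ approximating $x_*$ and an operator $A$ approximating $G'(x_*)$. Put $z=x-A^{-1}G(x)$. In the first substep of an iteration no $A$ is available, and we put $z=x$. The first three substeps are

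$$\begin{aligned}
\mathsf C:&\quad A_+=A,&&x_+=z;\\
\mathsf K:&\quad A_+=G'\big(\tfrac12(x+z)\big),&&x_+=x-A_+^{-1}G(x);\\
\mathsf T:&\quad A_+=G'(z),&&y=x-A_+^{-1}G(x),\quad x_+=y-A_+^{-1}G(y).
\end{aligned}$$

For $\mathsf R_s$, let $0=\tau_1<\dots<\tau_s<1$ be the nodes of the Radau rule on $[0,1]$, which is exact up to degree $2s-2$ [7]. Let $w_{1j},\dots,w_{jj}$ be the weights of the interpolatory rule on $[0,1]$ with nodes $\tau_1,\dots,\tau_j$.

Start from $y_1=x$. Given $y_1,\dots,y_j$, let $c_j(\tau;\zeta)$ be the polynomial curve of degree at most $j$ with $c_j(\tau_i;\zeta)=y_i$ for $i\le j$ and $c_j(1;\zeta)=\zeta$. Define $\zeta_j$ by the linear equation

$$G(x)+\sum_{i\le j}w_{ij}\,G'(y_i)\,c_j'(\tau_i;\zeta_j)=0, \tag{2.1}$$

where $c_j'$ is the derivative in $\tau$. If $j<s$, put $y_{j+1}=c_j(\tau_{j+1};\zeta_j)$. Finally put $x_+=\zeta_s$, and let $A_+$ be the value at $1$ of the polynomial of degree less than $s$ that equals $G'(y_i)$ at $\tau_i$.

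One iteration of the scheme attached to a word performs its substeps from right to left. Since $\mathsf C$ fixes $(1,0)$, we take nonempty words whose rightmost letter is not $\mathsf C$.

For an integer $S\ge2$ we use the conditions (H):

**(h1)** $x_*$ is a simple solution of (1.1), and the ball $B(x_*,\rho)$ lies in $D$.

**(h2)** $G$ is of class $C^{2S}$, and $\|G'(x_*)^{-1}G^{(j)}(x)\|\le L$ on this ball for $2\le j\le2S$.

**THEOREM 2.1.** *Assume (H). Let $w$ be a word of value $p$ that contains $\mathsf R_s$ only with $s\le S$. There are $r,C>0$, depending only on $w,L,\rho$, such that for every $x_0\in B(x_*,r)$ the attached scheme is well defined, its iterates stay in $B(x_*,r)$ and converge to $x_*$, and*

$$\|x_{n+1}-x_*\|\le C\|x_n-x_*\|^p .$$

*Proof.* The iterates are unchanged if $G$ is replaced by $G'(x_*)^{-1}G$, so assume $G'(x_*)=I$. Let $h=\|x_0-x_*\|$ be small. Say that $(x,A)$ has accuracy $(e,d)$ if $x-x_*=O(h^e)$ and $A-I=O(h^d)$. We show that each substep changes the accuracy by its letter. Every operator to be inverted will be $I+O(h)$.

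For invertible $B$,

$$x-B^{-1}G(x)-x_*=B^{-1}(B-\bar A)(x-x_*),\qquad \bar A=\int_0^1G'(x_*+\tau(x-x_*))\,d\tau. \tag{2.2}$$

Thus $z-x_*=O(h^{e+d})$, which settles $\mathsf C$. This estimate also holds in the first substep, with $(e,d)=(1,0)$.

For $\mathsf K$, the midpoint rule gives $A_+-\bar A=O(h^{2e})+O(h^{e+d})$. So $x_+-x_*=O(h^{2e+d})$, and $A_+-I=O(h^e)$.

For $\mathsf T$ we have $A_+-I=O(h^{e+d})$. Two applications of (2.2) give $y-x_*=O(h^{2e})$ and $x_+-x_*=O(h^{3e+d})$.

For $\mathsf R_s$, put $\varepsilon=h^e$ and $\Gamma_j=c_j(\cdot\,;x_*)$. We claim that on $[0,1]$

$$\Gamma_j^{(i)}=O(\varepsilon^i)\qquad(i\ge1). \tag{2.3}$$

This holds for the segment $\Gamma_1$. If it holds for $j$, the chain rule gives $(G\circ\Gamma_j)^{(i)}=O(\varepsilon^i)$ for $1\le i\le2s$. Since $\int_0^1(G\circ\Gamma_j)'\,d\tau=-G(x)$, the left side of (2.1) with $x_*$ in place of $\zeta_j$ is a quadrature error. It is $O(\varepsilon^{j+1})$, and it is $O(\varepsilon^{2s})$ when $j=s$.

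Let $\pi_j(\tau)=\prod_{i\le j}(\tau-\tau_i)/(1-\tau_i)$. The coefficient of $\zeta_j$ in (2.1) is

$$\sum_{i\le j}w_{ij}\pi_j'(\tau_i)G'(y_i)=(\pi_j(1)-\pi_j(0))I+O(\varepsilon)=I+O(\varepsilon).$$

Hence $\zeta_j-x_*=O(\varepsilon^{j+1})$. For $j<s$ it follows that $\Gamma_{j+1}-\Gamma_j$ is a polynomial of degree at most $j+1$ with coefficients $O(\varepsilon^{j+1})$. This proves (2.3) for $j+1$.

At $j=s$ we get $x_+-x_*=O(\varepsilon^{2s})$. Moreover $(G'\circ\Gamma_s)^{(s)}=O(\varepsilon^s)$, so the interpolation error $A_+-I$ is $O(\varepsilon^s)$.

Therefore $\|x_1-x_*\|\le Ch^p$ for small $h$, with $p\ge2$. Choose $r$ small enough for these estimates, with $Cr^{p-1}\le\frac12$, and iterate. □

**REMARK 2.2.** For $\mathsf R_2$ we have $\tau_2=2/3$ and $A_+=\frac12(3G'(y_2)-G'(x))$. With $M=I-G'(x)^{-1}G'(y_2)$, equation (2.1) gives

$$x_+=x-\big[I+\tfrac34M(I-\tfrac32M)^{-1}\big]G'(x)^{-1}G(x).$$

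So $\mathsf{CR}_2$ is scheme (1.2) with $\alpha=2$ and $\gamma=3/2$. This member has order six in every Banach space as soon as $G$ is of class $C^4$.

## 3. Maximal order

A *scheme of cost $(m,k)$* starts from $x_0$ and makes at most $m$ value queries and at most $k$ derivative queries. A query at a *node* $x$ returns $G(x)$ or the whole operator $G'(x)$, respectively. The type and node of each query, and the output $\Psi(G,x_0)$, are arbitrary functions of $x_0$ and the previous answers. They may use norms, coordinates and branching.

The scheme has *order $p$* on a class of operators if $\|\Psi(G,x_0)-x_*\|=O(\|x_0-x_*\|^p)$ as $x_0\to x_*$, for each $G$ in the class and each simple solution $x_*$. A simple solution makes $Y$ isomorphic to $X$, so we take $Y=X$.

**THEOREM 3.1.** *Let $X$ be a real Banach space with $\dim X\ge2(m+k+1)$, and let $\Psi$ be a scheme of cost $(m,k)$. There are an analytic operator $G:X\to X$, a simple solution $x_*$ and points $x_0^{(\nu)}\to x_*$ such that*

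$$\|\Psi(G,x_0^{(\nu)})-x_*\|>\|x_0^{(\nu)}-x_*\|^{P(m,k)+1/\nu}\qquad(\nu\ge1). \tag{3.1}$$

*Consequently, the maximal order on analytic operators, and on $C^\infty$ operators, is $P(m,k)$.*

By adding unused queries, assume that there are always $N=m+k$ of them. Fix a subspace $E$ of dimension $2N+2$, an inner product on $E$ and a bounded projection $\Pi:X\to E$. Functions on $E$ are extended to $X$ through $\Pi$. Let $\|\cdot\|_R$ be the supremum norm on the ball of radius $R$ in the complexification of $E$.

We build $G$ in stages. A stage begins with:

- an operator $G_0=I+Q_0$, where $Q_0:E\to E$ is a polynomial;
- a zero $x_0\in E$ of $G_0$;
- a finite list of *old* queries;
- a real polynomial $t_0$ that vanishes at the old nodes and has $t_0(x_0)=1$.

Fix $\varepsilon,R>0$. We run the scheme from $x_0$ once for each $h\in\{1,\frac12,\frac13,\dots\}$, with answers depending on $h$. To avoid repeated passages to subsequences, we take limits along a fixed free ultrafilter. Assertions are meant for all $h$ in some member of it. Every real sequence then has a limit in $\mathbb R\cup\{\infty\}$, and the types of the queries do not depend on $h$.

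After query $n$ we shall have polynomials $t_0,\dots,t_n$, where $t_j$ vanishes at the old nodes and at the first $j$ new nodes. Each $t_j$ has a *weight*, and that of $t_0$ is zero.

By a *function* we mean a polynomial $g=p_h(t_0,\dots,t_n)$ whose degree and coefficients are bounded in $h$. It has weight at most $w$ if all its monomials do, weights being added in products. Put $g^*=\lim p_h(1,\dots,1)$. The following terms refer to the old queries together with the first $n$ new ones.

- $g$ is *$n$-invisible* if $g=0$ at all value nodes and $g'=0$ at all derivative nodes.
- $g$ is an *$n$-test* if it is $n$-invisible and $g^*=1$.
- $g$ is an *$n$-probe* if $g=0$ at all derivative nodes and $g^*=1$.

Let $e_n$ be the least integer $w\ge1$ for which an $n$-test of weight at most $w$ exists. Let $d_n$ be the least weight of an $n$-probe. Both are defined, since $t_n^2$ is a test and $t_n$ is a probe.

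We now specify the answers. Put $\xi_0=x_0$. For $n=1,\dots,N+1$, the previous answers determine a point $x^n$. It is the $n$-th node if $n\le N$, and the output if $n=N+1$. Choose a unit vector $v_n\in E$ orthogonal to $v_1,\dots,v_{n-1}$ and to $\Pi x^i-x_0$ for $i\le n$. Choose an $(n-1)$-test $\phi$ of weight at most $e_{n-1}$. With a constant $\eta_n\in(0,1)$, define

$$\begin{aligned}
\xi_n&=\xi_{n-1}+\eta_nh^{e_{n-1}}v_n,\\
t_n(x)&=t_0(x)\,\frac{\langle\Pi x-x_0,v_n\rangle}{\eta_nh^{e_{n-1}}},\\
G_n(x)&=G_{n-1}(x)-\frac{\phi(x)}{\phi(\xi_n)}\,G_{n-1}(\xi_n).
\end{aligned}\tag{3.2}$$

Give $t_n$ the weight $e_{n-1}$. If $n\le N$, answer query $n$ using $G_n$.

For $j\le n$ we have $t_j(\xi_n)=t_0(\xi_n)\to1$, so $\phi(\xi_n)\to1$. Also $G_n(\xi_n)=0$, and $G_n$ gives the same answers as $G_{n-1}$ to all earlier queries. Furthermore,

$$\|\phi\|_R\le Ch^{-e_{n-1}},\qquad \|G_{n-1}(\xi_n)\|\le C\eta_nh^{e_{n-1}},$$

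with $C$ independent of $h$ and $\eta_n$. We choose $\eta_n$ so that $\|G_n-G_{n-1}\|_R<\varepsilon/(N+1)$. At the end, taking the component along $v_{N+1}$ gives, for some $c>0$,

$$\|\Psi(G_{N+1},x_0)-\xi_{N+1}\|\ge c\,h^{e_N},\qquad\text{while}\qquad \|x_0-\xi_{N+1}\|=O(h). \tag{3.3}$$

The next three lemmas show that $e_N\le P(m,k)$.

**LEMMA 3.2.** *For $n\ge1$,*

$$d_n\le e_{n-1},\qquad e_n\le e_{n-1}+d_n\le2e_{n-1}. \tag{3.4}$$

*If query $n$ is a value query, then $d_n\le d_{n-1}$. Suppose instead that it is a derivative query, $n\ge2$, $e_{n-2}\le f$ and $d_{n-1}\le d$. Then*

$$d_n\le\max\{f,2d\}\qquad\text{or}\qquad e_n\le f+\max\{f,2d\}. \tag{3.5}$$

*Proof.* The function $t_n$ is a probe, and its product with any $n$-probe is a test. This gives (3.4). A value query imposes no condition on probes.

For (3.5), let $y$ be the node, $\ell=t_{n-1}$, and $\psi$ an $(n-1)$-probe of weight at most $d$. If $\psi(y)\not\to1$, then $\psi(\psi-\psi(y))/(1-\psi(y))$ is an $n$-probe. Its coefficients are bounded even if $\psi(y)\to\infty$. If $\psi(y)\to1$ and $r=\ell(y)/\psi(y)\not\to1$, then $(\ell-r\psi)/(1-r)$ is an $n$-probe.

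Otherwise $\psi(y),\ell(y)\to1$. Put $\theta=\psi(2\psi(y)-\psi)/\psi(y)^2$. Then $\theta(y)=1$ and $\theta'(y)=0$, so $\ell\,(2\ell(y)\theta-\ell)$ is an $n$-test of the required weight. □

**LEMMA 3.3.** *Let query $n+1$ be a value query, followed by $s$ derivative queries at $y_1,\dots,y_s$. Let $e_n\le f$. Then $e_{n+s+1}\le W$ in each of the following cases:*

*(a) $s\ge2$, $d_n\le d=f/2$, and $W=2sf$;*

*(b) $s\ge1$, $n\ge1$, $e_{n-1}\le d\le f\le2d$, and $W=\max\{2sf,\ (2s+2)d,\ 2f+(2s-1)d\}$.*

*Proof.* Suppose that $e_{n+s+1}>W$. Put $\ell=t_{n+1}$ and $\chi=t_{n+2}$, whose weights are at most $f$ and $f+d$. Let $\psi$ be an $n$-probe of weight at most $d$, taking $\psi=t_n$ in case (b). Every multiple of $\ell^2$ or $\ell\psi$ is $(n+1)$-invisible.

*Step 1: a quadrature formula.* Consider the $(n+1)$-invisible polynomials in $t_0,\dots,t_{n+1}$ of weight at most $W$ and degree at most a large fixed number. Norm this space by the coefficients. On the subspace where $g'(y_1)=\dots=g'(y_s)=0$, evaluation at $(1,\dots,1)$ has norm tending to zero. Otherwise there would be a test of weight at most $W$.

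Extend this restricted functional to the whole space with the same norm. Its difference from evaluation vanishes on the subspace. That difference therefore has the form $\Lambda=\sum_{j=1}^s\partial_j$, where $\partial_j$ is the derivative at $y_j$ along some vector depending on $h$. Thus

$$\Lambda g\to g^* \tag{3.6}$$

for all the $(n+1)$-invisible functions of weight at most $W$ used below.

Put $z=\psi-\ell$. In both cases $W\ge2sf$ and $W\ge f+2sd$, so

$$\Lambda\ell^i\to1\qquad(2\le i\le2s), \tag{3.7}$$

$$\Lambda(\ell^iz^r)\to0\qquad(i\ge1,\ r\in\{1,2\},\ i+r\le2s), \tag{3.8}$$

$$\Lambda(\ell\psi^{2s})\to1. \tag{3.9}$$

Write $\ell_j=\ell(y_j)$, $z_j=z(y_j)$, $u_j=\partial_j\ell$, $\omega_j=u_j\ell_j$ and $\tau_j=\lim\ell_j$. We shall prove the following statement.

(∗) *The $\tau_j$ are distinct points of $(0,1)$, and the $u_j$ have finite nonzero limits. Moreover $z_j\to0$, $\partial_jz\to0$ and $\lim\Lambda\ell^{2s+2}\ne1$.*

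First let $s=1$. Take a unit vector $(c_1,c_2)$ with $c_1\ell_1+c_2\psi(y_1)=0$. If $c_1+c_2\not\to0$, we get a probe of weight at most $f$, and (3.4) gives $e_{n+2}\le2f+d\le W$. So $\psi(y_1)=(1+o(1))\ell_1$. By (3.7) and (3.8), $u_1\ell_1\to\frac12$ and $\ell_1\partial_1\psi\to\frac12$. Then (3.9) gives $\tau_1=\frac23$. Hence $u_1,\partial_1\psi\to\frac34$ and $\Lambda\ell^4\to\frac89$, proving (∗).

Now let $s\ge2$, until the end of Step 4. Relation (3.7) reads

$$\sum_j\omega_j\ell_j^i\to\int_0^1\tau^i\,\tau\,d\tau\qquad(0\le i\le2s-2). \tag{3.10}$$

On polynomials $q$ of degree less than $s$, the form $\sum_j\omega_jq(\ell_j)^2$ thus has a positive definite limit. It follows that $\omega_j>0$, and that the vectors $\sqrt{\omega_j}(1,\ell_j,\dots,\ell_j^{s-1})$ converge to a basis. So the $\tau_j$ are distinct in $\mathbb R\cup\{\infty\}$. If $\tau_j$ is finite, $\omega_j$ has a finite positive limit. If $\tau_j=\infty$, the same holds for $\omega_j\ell_j^{2s-2}$.

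We use the classical fact that an $r$-point rule exact up to degree $2r-1$, for a positive weight on $(0,1)$, is the Gauss rule [7]. Its nodes lie in $(0,1)$, and it is not exact in degree $2r$.

*Step 2: every $\tau_j$ is finite.* Suppose, renumbering for this step only, that $\tau_s=\infty$. Its contribution to (3.10) tends to zero for $i\le2s-3$. The other $\tau_j$ are therefore Gauss nodes, and their $u_j$ have finite nonzero limits. Put

$$\kappa=\max_{j<s}\{|z_j|,|\partial_jz|\},\quad \rho=z_s/\ell_s,\quad \sigma=\ell_s^{2s}\partial_s(z/\ell),\quad B_r=\partial_s(\ell^{2s-r}z^r).$$

Then $B_0$ has a finite positive limit, and (3.8) gives $B_r=O(\kappa^r)+o(1)$ for $r=1,2$. The identities

$$B_1=\rho B_0+\sigma,\qquad B_2=2\rho B_1-\rho^2B_0$$

show that $\rho$ and $\sigma$ are $O(\kappa)+o(1)$. For $1\le i\le2s-2$ we obtain

$$\partial_s(\ell^iz)=\ell_s^{\,i+1-2s}\Big(\frac{i+1}{2s}\rho B_0+\sigma\Big)=o(1+\kappa).$$

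By (3.8), the sums $\sum_{j<s}\partial_j(\ell^iz)$ are also $o(1+\kappa)$. They are $2s-2$ linear forms in $(z_j,\partial_jz)_{j<s}$, and their limiting matrix is invertible by Hermite interpolation. Hence $\kappa=o(1+\kappa)$, so $\kappa,\rho,\sigma\to0$. But then

$$\partial_s(\ell\psi^{2s})=\ell_s\Big(\frac{2s+1}{2s}B_0+o(1)\Big)\to\infty,$$

while the other nodes contribute $O(1)$. This contradicts (3.9).

*Step 3: $z_j$ and $b_j=\partial_j(\ell z)$ tend to zero.* For a polynomial $q$,

$$\Lambda(\ell z\,q(\ell))=\sum_j\big(b_jq(\ell_j)+\omega_jz_jq'(\ell_j)\big),\qquad
\Lambda(\ell z^2)=\sum_j\big(2b_jz_j-u_jz_j^2\big). \tag{3.11}$$

Now let $\kappa=\max_j\{|z_j|,|b_j|\}$, and suppose that $\kappa\not\to0$. Divided by $\kappa$, the first expression tends to a nonzero functional $\Delta(q)$ of the numbers $q(\tau_j),q'(\tau_j)$. By (3.8), it vanishes up to degree $2s-2$. So $\Delta$ is a nonzero multiple of the divided difference $q[\tau_1,\tau_1,\dots,\tau_s,\tau_s]$. Every $q'(\tau_j)$ occurs in it with a nonzero coefficient, and hence $\lim z_j/\kappa\ne0$ for all $j$.

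The second expression in (3.11) shows that $\sum_ju_j(z_j/\kappa)^2$ is bounded. If some $\tau_j$ were zero, exactly one term would be unbounded. Thus all $\tau_j$ are nonzero and all $u_j$ have finite nonzero limits.

Define $\Lambda_0p=\sum_j(\lim u_j)p'(\tau_j)$. Let $Z\ne0$ be the polynomial of degree at most $2s-1$ with

$$Z(\tau_j)=\lim z_j/\kappa,\qquad Z'(\tau_j)=\lim\partial_jz/(\kappa u_j).$$

For any fixed polynomial $p$ in two variables, $\Lambda p(\ell,z/\kappa)\to\Lambda_0p(\tau,Z(\tau))$.

By (3.8) with $r=2$, we have $\Delta(\tau^iZ)=0$ for $0\le i\le2s-3$. Since $\Delta$ is nonzero on polynomials of exact degree $2s-1$, we get $\deg Z\le1$. Next, $\Lambda_0(\tau^2Z)=0$ gives $Z(1)=0$, and then $\Lambda_0(\tau Z)=0$ gives $\Lambda_0\tau=1$. Therefore

$$\Lambda_0p=p(1)-p(0)\qquad(\deg p\le2s). \tag{3.12}$$

This is the Gauss rule applied to $p'$. So $\tau_j\in(0,1)$, and (3.12) fails for every $p$ of degree $2s+1$.

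If $\kappa\to\infty$, dividing (3.9) by $\kappa^{2s}$ makes (3.12) true for $p=\tau Z^{2s}$, which is impossible. So $\kappa\to\kappa_0<\infty$, and (3.9) makes (3.12) true for $p=\tau(\tau+\kappa_0Z)^{2s}$. Hence $\tau+\kappa_0Z$ is the constant $1$. In particular, $\psi(y_j)\to1$ for every $j$.

We use this to construct a test for the preceding query. Let $p(0)=0$ and $p'=\prod_{j<s}(\tau-\tau_j)$. By (3.12), $p(1)\ne0$. The function

$$g=p(\ell)-p'(0)\,\ell(1-\psi)^2$$

is $(n+1)$-invisible, and $g^*=p(1)$. As a polynomial in $(\ell,\psi)$, it has zero gradient at the points $(\tau_j,1)$, $j<s$. The gradients at these points of

$$\ell^i\ \ (2\le i\le s),\qquad \ell\psi(\psi-1),\qquad \ell^i(\psi-1)\ \ (2\le i\le s-1)$$

form a basis of $\mathbb R^{2s-2}$, by two Vandermonde determinants. Adding a combination of them with coefficients $o(1)$, we make $g'(y_j)=0$ exactly for $j<s$. Thus

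$$e_{n+s}\le\max\{sf,\ f+2d\}.$$

In case (a), or if $s\ge3$, this is $sf$. Then (3.4) gives the contradiction $e_{n+s+1}\le2sf$.

There remains case (b) with $s=2$, where $e_{n+2}\le f+2d$. Put $r=\ell_1/\psi(y_1)$ and $\theta=(\ell-r\psi)/(1-r)$. This is an $(n+2)$-probe of weight at most $f$, and $\lim\theta(y_2)\ne0$. Let $\rho=\chi(y_2)/\theta(y_2)$.

If $\rho\not\to1$, then $(\chi-\rho\theta)/(1-\rho)$ is an $(n+3)$-probe of weight at most $f+d$. So $e_{n+3}\le2f+3d\le W$. If $\rho\to1$, then $g=\chi-(\rho/\ell_2)\ell\theta$ vanishes at every node and $g^*=1-1/\tau_2\ne0$. Its square gives $e_{n+3}\le4f\le W$. Both conclusions contradict our assumption, so $\kappa\to0$.

*Step 4: proof of (∗).* At most one $u_j$ is unbounded. So (3.8) and (3.11) give $u_jz_j^2\to0$ for all $j$. For $i,r\ge1$ it follows that

$$\partial_j(\ell^iz^r)=r\ell_j^{i-1}z_j^{r-1}b_j+(i-r)u_j\ell_j^{i-1}z_j^r\to0.$$

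Now (3.9) gives $\Lambda\ell^{2s+1}\to1$, which extends (3.10) to $i=2s-1$. The limiting rule is the Gauss rule for $\tau\,d\tau$. Hence $\tau_j\in(0,1)$ and $\lim\Lambda\ell^{2s+2}\ne1$. The rest of (∗) follows from $\omega_j=u_j\ell_j$ and $b_j=u_jz_j+\ell_j\partial_jz$.

*Step 5: the contradiction.* In case (a), the function $\ell\psi^{2s+1}$ has weight at most $(s+\frac32)f\le W$. By (∗), it violates (3.6).

In case (b), let $\phi$ be an $n$-test of weight at most $f$. The function $\psi^2$ is also an $n$-test. Choose a unit vector $(c_1,c_2)$ such that $g=c_1\phi+c_2\psi^2$ vanishes at the node $x^{n+1}$. Then $g$ is $(n+1)$-invisible and has weight at most $2d$.

If $g^*\ne0$, then $e_{n+1}\le2d$, so $\chi$ has weight at most $2d$. Since all $\tau_j\ne1$, a multiple of $\chi^2\prod_{j\ge2}(\psi-\psi(y_j))^2$ is an $(n+s+1)$-test. Its weight is at most $(2s+2)d\le W$, a contradiction.

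So $g^*=0$, that is, $c_2/c_1\to-1$. Apply (3.6) to $g$ and to $g\psi^i$, $2\le i\le2s$. We obtain $2s$ linear forms in the numbers $g(y_j),\partial_jg$, all tending to zero. Their limiting matrix is invertible. Otherwise $\prod_j(\tau-\tau_j)^2$ would lie in the span of $1,\tau^2,\dots,\tau^{2s}$, whereas its derivative at zero is nonzero because all $\tau_j>0$.

Thus $g(y_j),\partial_jg\to0$. Together with (∗), this gives

$$\lim\Lambda(\ell\psi^{2s-1}\phi)=\lim\Lambda\ell^{2s+2}\ne1.$$

But $\ell\psi^{2s-1}\phi$ is $(n+1)$-invisible and has weight at most $2f+(2s-1)d\le W$. This contradicts (3.6). □

**LEMMA 3.4.** *If the first $n$ queries consist of $i$ value queries and $j$ derivative queries, then $e_n\le P(i,j)$.*

*Proof.* Let $\mathcal S(i,j)$ consist of the nonnegative pairs that are at most $w(1,0)$ for some word $w$ of cost at most $(i,j)$. Call $(f,d)$ *good at $(i,j)$* if $f\le P(i,j)$ and its images under $\mathsf C,\mathsf K,\mathsf T$ lie in $\mathcal S(i+1,j)$, $\mathcal S(i+1,j+1)$, $\mathcal S(i+2,j+1)$, respectively.

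The letters are monotone, so elements of $\mathcal S(i,j)$ are good. If $f\le P(i,j)$, then $(2sf,sf)\in\mathcal S(i+1,j+s)$ for $s\ge2$. Hence a nonempty word of cost $(i',j')$ sends a good pair into $\mathcal S(i+i',j+j')$.

We prove by induction that there is a pair $(f,d)$ with $e_n\le f\le P(i,j)$ of one of three types, the last two requiring $n\ge1$.

- **Type I:** $d_n\le d\le f/2$, and $(f,d)$ is good at $(i,j)$.
- **Type II:** $e_{n-1}\le d\le f\le\frac32d$, and
$$d\le P(i,j-1),\qquad (f+d,d)\in\mathcal S(i+1,j). \tag{3.13}$$
- **Type III:** $e_{n-1}\le d$ and $(f,d)=(2a,a+b)$, where $0\le3b<a$ and $(a,b)$ is good at $(i-1,j-1)$.

Type III also satisfies (3.13), by applying $\mathsf C$ and $\mathsf T$ to $(a,b)$. In every type $d_n\le d$. Lemma 3.3(a) applies to type I, and Lemma 3.3(b) to the other two.

For $n=0$, the pair $(1,0)$ has type I. Suppose the first $n\ge1$ queries are all derivative queries. Take a polynomial $\pi$ of degree at most $n$, with coefficient vector of norm one, vanishing at $t_0(x^1),\dots,t_0(x^n)$. A multiple of $\int_0^{t_0}\tau\pi(\tau)^2d\tau$ is a test of weight zero. So $e_{n-1}=e_n=1$, and $(1,1)$ has type II.

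Now suppose that the assertion holds at $n$, and that one value query and $s\ge0$ derivative queries follow. Write $e^{(s)}=e_{n+s+1}$ and $d^{(s)}=d_{n+s+1}$. We find a pair for the new counts $(i+1,j+s)$.

*The case $s=0$.* By Lemma 3.2, the pair $(f+d,d)\in\mathcal S(i+1,j)$ has type I.

*The case $s=1$, from type I.* By (3.5), either $d^{(1)}\le f$ or $e^{(1)}\le2f$. In the first event $e^{(1)}\le2f+d$, and $\mathsf K(f,d)$ has type I. In the second, take $(2f,f+d)$. It has type III if $3d<f$. Otherwise it has type II, by the goodness of $(f,d)$.

*The case $s=1$, from type II or III.* By (3.13), $(4d,2d)\in\mathcal S(i+1,j+1)$. By (3.5), either $e^{(1)}\le f+2d$ or $d^{(1)}\le2d$. In the first event, $(f+2d,f+d)$ has type II, because

$$f+2d\le4d,\qquad (2f+3d,f+d)=\mathsf K(f+d,d).$$

In the second event we use $e^{(1)}\le\max\{4d,2f+d\}$ from Lemma 3.3. From type II we get the pair $(4d,2d)$, of type I. From type III we get $u=(5a+b,2a+2b)$. Its first coordinate is at least twice its second, and at most that of $\mathsf K^2(a,b)=(5a+2b,2a+b)$. Moreover,

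$$\begin{aligned}
\mathsf Cu&=(7a+3b,2a+2b)\le(7a+3b,3a+b)=\mathsf{KT}(a,b),\\
\mathsf Ku&=(12a+4b,5a+b)\le(12a+5b,5a+2b)=\mathsf K^3(a,b),\\
\mathsf Tu&=(17a+5b,7a+3b)\le(17a+7b,7a+3b)=\mathsf K^2\mathsf T(a,b).
\end{aligned}$$

So $u$ is good at $(i+1,j+1)$ and has type I.

*The case $s\ge2$.* Put $E_s=2sf$ for type I and $E_s=\max\{2sf,(2s+2)d\}$ otherwise. For $s\ge2$, the number $2f+(2s-1)d$ is at most $(2s+2)d$ if $2f\le3d$, and at most $2sf$ if $2f>3d$. Lemma 3.3 and (3.13) therefore give

$$e^{(s)}\le E_s,\qquad (E_s,E_s/2)\in\mathcal S(i+1,j+s). \tag{3.14}$$

For type II this also holds at $s=1$, with $E_1=4d$.

If $s\ge3$, or if we start from type II, then $E_{s-1}\le E_s\le\frac32E_{s-1}$. The pair $(E_s,E_{s-1})$ has type II, by (3.14) and

$$(E_s+E_{s-1},E_{s-1})\le\mathsf K(E_{s-1},E_{s-1}/2).$$

If $s=2$ and we start from type III, then $e^{(2)}\le8a$ and $e^{(1)}\le5a+b\le6a$. The pair $(8a,6a)$ has type II, since $\mathsf{CR}_2(a,b)=(6a,2a)$ and $\mathsf{TR}_2(a,b)=(14a,6a)$.

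Finally, let $s=2$ and start from type I. If $d^{(2)}\le2f$, then $(4f,2f)$ has type I. Otherwise $e^{(1)}>2f$ by (3.4). The case $s=1$ then gives $d^{(1)}\le f$ and $e^{(1)}\le2f+d$. Apply (3.5) to the last query, with $(f+d,f)$ in place of $(f,d)$. It gives $e^{(2)}\le3f+d$. The pair $(3f+d,2f+d)$ has type II, because $3f+d\le4f$ and $(5f+2d,2f+d)=\mathsf K^2(f,d)$. □

*Proof of Theorem 3.1.* Begin with $G_0=I$, $x_0=0$, $t_0=1$ and no old queries. In stage $\nu$, denote the starting point by $x_0^{(\nu)}$ and use $R=\nu+1$, $\varepsilon=2^{-\nu-2}$.

By (3.3) and Lemma 3.4, we can fix $h$ so small that (3.1) holds with $G_{N+1}$ in place of $G$ and $\xi_{N+1}$ in place of $x_*$. The inequality is strict. So it persists when $\xi_{N+1}$ is replaced by any point of a small closed ball $B_\nu\subset E$ centered there. We can also arrange that $t_{N+1}(\xi_{N+1})\ne0$, that $B_\nu$ has radius at most $1/\nu$, and that $B_\nu$ lies in the interior of $B_{\nu-1}$. Here $B_0$ is the unit ball of $E$.

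Start the next stage from $G_{N+1}$, $\xi_{N+1}$ and $t_{N+1}/t_{N+1}(\xi_{N+1})$. Declare all queries made so far to be old.

The operators converge to $G=I+Q$, where $Q$ is entire and $\|Q\|_2\le\frac14$. The starting points converge to the common point $x_*$ of the balls, and $G(x_*)=0$. By Cauchy's estimate, $Q'(x_*)$ has norm at most $\frac14$ on $E$, so $x_*$ is simple. No later stage changes an earlier answer. Thus (3.1) holds for every $\nu$, which excludes every order above $P(m,k)$. Theorem 2.1 shows that $P(m,k)$ is attained. □

**THEOREM 3.5.** *Let $S\ge2$ be an integer and $X$ a real Banach space with $\dim X\ge2(m+k+1)$. The maximal order of schemes of cost $(m,k)$ on operators of class $C^{2S}$ is $P_S(m,k)$.*

*Proof.* This order is attained by Theorem 2.1. For the upper bound, repeat the construction with smooth $Q_0$, letting $\|\cdot\|_R$ be the $C^{2S}$ norm on the real ball of radius $R$.

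After query $n$, let $l\le n$ be the index of the last value query, if there is one. Divide $(0,1)$ into $k+1$ equal open intervals. One of them contains no value of $t_l$ at a node. Take a fixed smooth function $\Phi$ that rises from $0$ to $1$ within a compact part of that interval and is constant on either side.

Adjoin $\Phi(t_l)$ to the generators $t_0,\dots,t_n$, with weight $2Se_{l-1}$ and value $1$ in the definition of $g^*$. It equals $1$ at $\xi_{n'}$ for $n'\ge l$ and small $h$. Its norm is $O(h^{-2Se_{l-1}})$. So (3.2), (3.3) and Lemmas 3.2 and 3.3 remain valid.

This generator is an $n$-test. In the proof of Lemma 3.4 we therefore also have $e^{(s)}\le2Sf$. Replace $2s$ and $2s+2$ in the definition of $E_s$ by $2\min\{s,S\}$ and $2\min\{s+1,S\}$. Then (3.14) holds with only $\mathsf R_2,\dots,\mathsf R_S$ allowed. The inequalities $E_{s-1}\le E_s\le\frac32E_{s-1}$ hold where they were used, and the other cases use no $\mathsf R_s$ with $s>2$. Hence $e_N\le P_S(m,k)$, and the stages converge to a $C^{2S}$ operator satisfying (3.1) with $P_S$. □

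**REMARK 3.6.** Some restriction on the dimension is necessary. We have $P(2,1)=3$, whereas order four is possible on $\mathbb R$ [10]. We do not claim that $2(m+k+1)$ is the least dimension that suffices.

## 4. Numerical examples

In this section $X$ is infinite dimensional and the operators are smooth.

**EXAMPLE 4.1.** Formula (1.3) gives the following maximal orders.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $k=1$ | 2 | 3 | 4 | 5 | 6 |
| $k=2$ | 4 | 6 | 8 | 10 | 14 |
| $k=3$ | 6 | 10 | 14 | 20 | 28 |
| $k=4$ | 8 | 16 | 24 | 36 | 48 |
| $k=5$ | 10 | 24 | 40 | 60 | 84 |

For instance, $\mathsf{KR}_2$ attains $P(2,3)=10$, and $\mathsf{CT}^2$ attains $P(5,2)=14$.

**EXAMPLE 4.2.** We have the closed forms

$$P(m,k)=\begin{cases}
(2s)^{(s+1)m-k}(2s+2)^{k-sm},& sm\le k\le(s+1)m,\ s\ge2,\\
4^{2k-3m}\,10^{2m-k},& \frac32m\le k\le2m,\\
10^{k-m}\,6^{3m/2-k},& m\le k\le\frac32m,\ m\text{ even}.
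\end{cases}$$

They are attained by compositions of $\mathsf R_s$ and $\mathsf R_{s+1}$, of $\mathsf R_2$ and $\mathsf{KR}_2$, and of $\mathsf{KR}_2$ and $\mathsf{CR}_2$, respectively.

For the converse, suppose that $V(e,d)\ge e$ on the cone $0\le d\le e/2$ and that $V(1,0)=1$. If each letter of cost $(i,j)$ multiplies $V$ by at most $\lambda^i\mu^j$, then

$$P(m,k)\le\lambda^m\mu^k\qquad\text{for all }m,k. \tag{4.1}$$

For the first two formulas take $V=e$. The letters $\mathsf C,\mathsf K,\mathsf T,\mathsf R_l$ multiply it by at most $\frac32,\frac52,\frac72,2l$. Choose $\mu=(s+1)/s$, $\lambda=2s/\mu^s$ for the first formula, and $\mu=8/5$, $\lambda=25/16$ for the second. In both cases $\lambda\ge\frac32$, $\lambda\mu\ge\frac52$ and $\lambda=\max_{l\ge2}2l/\mu^l$, as required.

For the third formula take $\mu=5/3$, $\lambda\mu=\sqrt6$ and $V=\max\{e,(2e+d)/\sqrt6\}$. At $(1,r)$, with $0\le r\le\frac12$, the values of $V$ after the four letters are at most

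$$1+r,\qquad \max\{2+r,(5+2r)/\sqrt6\},\qquad \tfrac72,\qquad 5l/\sqrt6.$$

These are at most $\lambda$, $\sqrt6$, $\frac{18}5$ and $\sqrt6(\frac53)^{l-1}$ times $V(1,r)$, respectively.

**EXAMPLE 4.3.** Suppose that a derivative costs $c>0$ function values. A scheme of order $p$ and cost $(m,k)$ has efficiency index $p^{1/(m+ck)}$. *Scheme (1.2), with $\alpha=2$ and $\gamma=3/2$, has the largest index among all schemes of all costs if and only if*

$$1.3266\ldots=\frac{\log(5/3)}{\log(3\sqrt6/5)}\ \le\ c\ \le\ \frac{\log(6-3\sqrt2)}{\log\big((2+\sqrt2)/\sqrt6\big)}=1.6978\ldots$$

To prove this, put $\lambda=6^{1/(2+2c)}$ and $\mu=\lambda^c$, so that $\lambda\mu=\sqrt6$. We must show that (4.1) holds exactly when $\frac53\le\mu\le6-3\sqrt2$.

If $\mu<\frac53$, the word $\mathsf{KR}_2$ violates (4.1). The linear form $U=e+(\sqrt2-1)d$ is multiplied by $1+\sqrt2$ under $\mathsf K$ and by $2+\sqrt2$ under $\mathsf T$. If $\mu>6-3\sqrt2$, then $\lambda^2\mu<2+\sqrt2$, and high powers of $\mathsf T$ violate (4.1).

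Since $\log(\lambda^m\mu^k)$ is affine in $\log\mu$, it remains to check the two endpoints. Example 4.2 covers $\mu=\frac53$. At $\mu=6-3\sqrt2$ take

$$V=\max\{e,\ (e+d)/\lambda,\ \tfrac78U\}.$$

Images under $\mathsf C$ have $d\le e/3$, where $V=e$. So $\mathsf C$ multiplies $V$ by at most $\lambda$. For $\mathsf R_l$ we have $V(2l,l)=3l/\lambda\le\lambda\mu^l$.

For $\mathsf K$ and $\mathsf T$, the term $\frac78U$ is already controlled. At $(1,r)$ it suffices to show that

$$\begin{aligned}
\max\{2+r,\ (3+r)/\lambda\}&\le\sqrt6\,\max\{1,\tfrac78U\},\\
\max\{3+r,\ (4+2r)/\lambda\}&\le(2+\sqrt2)\max\{1,\tfrac78U\}.
\end{aligned}$$

The left sides are increasing and convex, so only the corner $r=(1+\sqrt2)/7$ and the endpoint $r=\frac12$ matter. There the left side of the first inequality is below $2.400$ and $2.512$, and its right side is above $2.449$ and $2.587$. For the second inequality the corresponding numbers are $3.365$ and $3.588$, against $3.414$ and $3.606$. This proves the assertion.
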